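# On the Limits of Robust Blame Attribution in Multi-Agent Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blame for the poor performance of a multi-agent system usually has to be assigned without exact knowledge of the agents' policies. Experiments of Triantafyllou, Singla and Radanovic suggest that methods which distribute more blame are less robust to this uncertainty. We determine this trade-off up to absolute constants. Suppose there are $n$ agents, the total inefficiency is at most $1$, and the marginal inefficiency of each coalition is known to within $\epsilon$. Among all methods that distribute at least an $\alpha$ fraction of the inefficiency and never blame an agent who contributes nothing, the smallest worst-case $L_1$ error is
$$\Theta\Big(\alpha\cdot\min\big\{1,\sqrt{\epsilon\log(1+n\epsilon)}\big\}\Big).$$
Hence full blame can be attributed reliably up to uncertainty of order $1/\log n$, and no further. We give an explicit method that achieves this. In contrast, Shapley value tolerates only uncertainty of order $1/\sqrt n$, and every Blackstone-consistent estimator can be forced to blame nobody at uncertainty of order $1/n$.

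> *... to look for precision in each class of things just so far as the nature of the subject admits.*
>
> — Aristotle, Nicomachean Ethics

## 1 Introduction

Holding agents accountable for a joint failure requires comparing what happened with what each group of agents could have achieved. An auditor does not observe these counterfactuals. They are computed from estimates of the agents' behavior, and a verdict is useful only if it survives the errors in those estimates.

Triantafyllou, Singla and Radanovic [1] formalized this problem for multi-agent Markov decision processes (MMDPs). They measure robustness by the $L_1$ distance between the blame assigned under uncertainty and the blame that would be assigned with full information. They prove that when this distance is small, the properties of a method are approximately preserved. They do not bound the distance itself. Their experiments indicate that it tends to be larger for methods that distribute more blame.

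In this paper we ask: *How accurately must the agents' behavior be known before blame can be attributed at all?* We answer this question over all attribution methods, including nonlinear ones and ones that inspect the MMDP and the policies in arbitrary ways. Our contributions are as follows.

- We characterize the optimal trade-off between efficiency and robustness, for every number of agents and every level of uncertainty (Theorem 2). Up to a constant factor, giving up efficiency buys no more robustness than simply scaling all blame down.
- We introduce *least-norm blame*, an efficient, symmetric and invariant method with no tuning parameter. Its error is $O(\min\{\epsilon\sqrt n,\sqrt{\epsilon\log n}\})$ (Theorem 1).
- We show that the error of Shapley value is $\Theta(\min\{1,\epsilon\sqrt n\})$, however it is estimated (Proposition 2). This is optimal for $\epsilon\le 1/n$. However, at a given uncertainty and a small fixed error, Shapley value can handle only $\Theta(1/\epsilon^2)$ agents, whereas $2^{\Theta(1/\epsilon)}$ is possible.
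- We show that Blackstone consistency, which forbids over-blaming any agent, forces error $\Theta(\min\{1,n\epsilon\})$ for efficient methods (Theorem 3). Least-norm blame offers a collective alternative: all innocent agents together receive $O(\epsilon\log n)$ blame.

### 1.1 Other Related Work

Shapley value is a common basis for multi-agent responsibility [1, 2, 3]. Its robustness has mostly been compared with that of other linear rules. Lin, Covert and Lee [4] compute operator norms of linear attribution rules and show that Shapley value has the smallest spectral norm among random-order values. Wang and Jia [5] show that Banzhaf index has the largest safety margin among semivalues.

Among nonlinear rules, Kumabe and Yoshida [6] construct allocations for matching and spanning tree games that are Lipschitz in the edge weights. Epasto et al. [7] obtain optimal smoothness bounds for soft-max functions, which are related to the special games $v(S)=\max_{i\in S}x_i$. Minimum-norm selections from the least core and related sets appear in [8, 9], where the programs and the goals differ from ours. We know of no earlier efficient and invariant rule for general monotone games whose error grows only polylogarithmically in $n$, and of no matching lower bound over all rules.

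Our proofs borrow several tools. The program defining least-norm blame is a discrete extremal length problem [10]. The general upper bound uses a Varopoulos–Carne type estimate [11], proved by Davies' method [12], and Cheeger rounding with a boundary condition, as in [14]. The use of reversible Markov chains to prove that stable maps exist goes back to Ball [13]. The lower bound uses a correlation argument similar to the fingerprinting lemma of differential privacy [15].

## 2 Formal Setting

We follow the model of [1]. Throughout, $N=\{1,\dots,n\}$ with $n\ge2$, and $\epsilon,\alpha\in(0,1]$. Logarithms are natural unless a base is shown. The constant $c>0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.1 Preliminaries

An MMDP $M$ has finite state and action spaces, a common reward, transition probabilities, an initial distribution and a discount factor $\gamma\in(0,1)$. A joint policy $\pi$ consists of one stationary policy per agent, and $J(\pi)$ is its expected discounted return. The *marginal inefficiency* of a coalition $S\subseteq N$ is
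$$v_\pi(S)=\max_{\pi'_S}J(\pi'_S,\pi_{-S})-J(\pi),$$
and $\Delta=v_\pi(N)$ is the total inefficiency.

A *game* is a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. Every $v_\pi$ is a game. A game is *normalized* if $v(N)=1$, and $\mathcal G$ denotes the convex set of normalized games. We write $\|v-v'\|=\max_S|v(S)-v'(S)|$, and $x(S)=\sum_{i\in S}x_i$ for $x\in\mathbb R^n$.

Agent $i$ is *innocent* (a null player) in $v$ if $v(S\cup\{i\})=v(S)$ for all $S$. The set of innocent agents is $Z(v)$.

### 2.2 Blame Attribution

A *method* $\Psi$ maps $(M,\pi)$ to a blame assignment $\beta\in\mathbb R^n_{\ge0}$.

**Uncertainty considerations.** An *uncertainty set* $\mathcal P$ specifies, for each state, a nonempty set of plausible product distributions over joint actions. We write $\pi\in\mathcal P$ if $\pi$ is plausible in every state. An *estimator* $\widehat\Psi$ maps $(M,\mathcal P)$ to $\mathbb R^n_{\ge0}$. A *plug-in estimator* evaluates $\Psi$ at an arbitrary policy in $\mathcal P$.

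We call $(M,\mathcal P)$ *$\epsilon$-admissible* if $v_\pi(N)\le1$ and $\|v_\pi-v_{\pi'}\|\le\epsilon$ for all $\pi,\pi'\in\mathcal P$. The first condition fixes the scale. The second says that each marginal inefficiency is known to within $\epsilon$. The worst-case value of the robustness measure of [1] is
$$\mathrm{Err}_\epsilon(\Psi,\widehat\Psi)=\sup\big\|\widehat\Psi(M,\mathcal P)-\Psi(M,\pi)\big\|_1,$$
where the supremum is over $\epsilon$-admissible $(M,\mathcal P)$ and $\pi\in\mathcal P$. We put $\mathrm{Err}_\epsilon(\Psi)=\inf_{\widehat\Psi}\mathrm{Err}_\epsilon(\Psi,\widehat\Psi)$.

### 2.3 Desirable Properties

The following properties are from [1], except for $\alpha$-efficiency, which quantifies how much blame is distributed. Each is required for all $M$ and $\pi$, with $\beta=\Psi(M,\pi)$.

- *Efficiency*: $\beta(N)=\Delta$. This implies *validity*, $\beta(N)\le\Delta$.
- *$\alpha$-efficiency*: $\beta(N)\ge\alpha\Delta$.
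- *Invariance*: $\beta_i=0$ for all $i\in Z(v_\pi)$.
- *Symmetry*: $\beta_i=\beta_j$ whenever $v_\pi(S\cup\{i\})=v_\pi(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$.
- *Blackstone consistency* of $\widehat\Psi$ with $\Psi$: $\widehat\Psi(M,\mathcal P)\le\beta$ coordinatewise whenever $\pi\in\mathcal P$.

Invariance and $\alpha$-efficiency are minimal requirements. Without the first, splitting $\Delta$ equally has error at most $\epsilon$. Without the second, blaming nobody has error zero.

## 3 A Robust Approach to Blame Attribution

In this section we introduce an explicit robust method. The proofs are in Appendix C.

### 3.1 Least-Norm Blame

For a normalized game $r$ and $\xi\in[0,1]^n$, let $y$ be the unique solution of
$$\min_{y\ge0}\ \sum_i n^{\xi_i}y_i^2\qquad\text{s.t.}\qquad y(S)\ge n^{2r(S)}-1\quad\forall S\subseteq N.\tag{P1}$$
Let
$$p_i(r,\xi)=\frac{n^{\xi_i}y_i^2}{\sum_j n^{\xi_j}y_j^2}$$
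be agent $i$'s share of the objective. Let $\bar p(r)=\mathbb E\,p(r,\xi)$, where the $\xi_i$ are independent with density $\rho(t)=30t^2(1-t)^2$. *Least-norm blame* is
$$\Psi_{LN}(M,\pi)=\Delta\cdot\bar p(v_\pi/\Delta),$$
with $\Psi_{LN}=0$ when $\Delta=0$.

Intuitively, each coalition must carry a load that is exponential in the fraction of the inefficiency it could have removed. An additive error in the game then acts roughly like a rescaling of the loads, which barely changes the direction of the optimum.

**Theorem 1.** *$\Psi_{LN}$ satisfies efficiency, symmetry and invariance. Let two instances have games $v,v'$ with $\|v-v'\|\le\epsilon$, let $\beta,\beta'$ be their least-norm blame assignments, and let $\Delta=\max\{v(N),v'(N)\}$. Then*
$$\|\beta-\beta'\|_1\le\epsilon+\min\big\{12\sqrt{\Delta\epsilon\log n},\ 112\,\epsilon\sqrt n\big\}\qquad\text{and}\qquad\beta'(Z(v))\le32\,\epsilon\log n.$$

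The first inequality bounds the error of every plug-in estimator. The second bounds the total blame that such an estimator places on truly innocent agents.

### 3.2 Exactness on Additive Games

When $v(S)=\sum_{i\in S}v(\{i\})$ for all $S$, agent $i$ should arguably receive exactly $v(\{i\})$. This can be ensured by first running a penalized version of the max-efficient rationality program of [1], and then distributing the remainder with $\Psi_{LN}$.

**Proposition 1.** *There is an explicit method that has all the properties in Theorem 1, with larger absolute constants, and assigns $\beta_i=v(\{i\})$ whenever $v$ is additive.*

## 4 Blame Attribution under Uncertainty

In this section we determine the best possible error and compare it with the approaches of [1]. The proofs are in Appendices D–G.

### 4.1 Characterization Result

**Theorem 2.** *For all $n\ge2$ and $\epsilon,\alpha\in(0,1]$,*
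$$\inf_\Psi\ \mathrm{Err}_\epsilon(\Psi)=\Theta\Big(\alpha\cdot\min\big\{1,\sqrt{\epsilon\log(1+n\epsilon)}\big\}\Big),$$
*where the infimum is over all invariant, $\alpha$-efficient methods. The upper bound is attained, with any plug-in estimator, by $\alpha$ times an efficient, symmetric and invariant method.*

By Theorem 1, $\alpha\Psi_{LN}$ attains this rate for all $\epsilon\le1/n$ and all $\epsilon\ge n^{-0.9}$. To cover the range in between, we give a second, nonconstructive argument. It shows that along any reversible random walk on nearby games, some agent stays non-innocent for a long time. Duality turns this fact into a robust method.

For the lower bound, we index games by the vertices of a hypercube and make each agent innocent outside a random halfspace. The inefficiency of a coalition is proportional to the length, suitably capped, of the shortest walk that leaves the halfspace of each of its members. Any invariant blame assignment must then correlate with the vertex, and so must change quickly across some edge.

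### 4.2 Shapley Value under Uncertainty

Shapley value $\Psi_{SV}$ gives each agent its expected marginal contribution when the agents join in a uniformly random order.

**Proposition 2.** *$\mathrm{Err}_\epsilon(\Psi_{SV})=\Theta(\min\{1,\epsilon\sqrt n\})$, and every plug-in estimator attains this rate. Moreover, there are $v,v'\in\mathcal G$ with $\|v-v'\|=O(1/\sqrt n)$ such that the Shapley value of $v'$ places at least half of the blame on $Z(v)$.*

Shapley value is the only efficient and symmetric method that satisfies contribution monotonicity ([17]; [1, Theorem 1]). The gap between Proposition 2 and Theorem 2 is therefore the cost of that property in robustness.

### 4.3 Protecting the Innocent

**Theorem 3.**

*(a) The infimum of $\mathrm{Err}_\epsilon(\Psi,\widehat\Psi)$ over invariant, $\alpha$-efficient $\Psi$ and Blackstone-consistent $\widehat\Psi$ is $\Theta(\alpha\min\{1,n\epsilon\})$. If $\epsilon\ge2/\lfloor n/2\rfloor$, there is an $\epsilon$-admissible pair in which all plausible policies have $\Delta=1$ and every such $\widehat\Psi$ outputs $0$.*

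*(b) Let $n\epsilon\ge12$. There is an $\epsilon$-admissible pair $(M,\mathcal P)$, in which all plausible policies have $\Delta=1$, with the following property. Every $\widehat\beta\ge0$ with $\widehat\beta(N)\ge\alpha$ satisfies*
$$\widehat\beta(Z(v_\pi))\ge c\,\alpha\min\{1,\epsilon\log(n\epsilon)\}\quad\text{for some }\pi\in\mathcal P.$$

The rate in (a) is attained by the Blackstone-consistent Shapley estimator of [1], so its loss of blame cannot be avoided by changing the underlying method. Part (b) shows that the guarantee for innocent agents in Theorem 1 is of optimal order for $n^{-0.9}\le\epsilon\le1/\log n$ and large $n$.

## 5 Conclusion

For a sufficiently small fixed error, the tolerable uncertainty is of order $1/\log n$ for the best efficient and invariant method, $1/\sqrt n$ for Shapley value, and $1/n$ under Blackstone consistency.

Some limitations remain. (a) Like exact Shapley value, least-norm blame involves all $2^n$ coalitions. (b) The bounds are worst-case and the constants are not optimized, so we claim no advantage for small teams. (c) For $1/n<\epsilon<n^{-0.9}$, the optimal method we provide depends on $\epsilon$ and is not explicit. We do not know whether one method is optimal for all $\epsilon$ at once.

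## A List of Appendices

- Appendix B summarizes the rates.
- Appendix C proves Theorem 1 and Proposition 1.
- Appendix D realizes families of games in a single MMDP. All the lower bounds use it.
- Appendices E and F prove the upper and lower bounds of Theorem 2.
- Appendix G proves Proposition 2 and Theorem 3.

## B Table of Methods and Rates

| Efficient, invariant attribution | Order of the error, capped at 1 |
|---|---|
| Best possible | $\sqrt{\epsilon\log(1+n\epsilon)}$ |
| Least-norm blame | at most $\min\{\epsilon\sqrt n,\sqrt{\epsilon\log n}\}$ |
| Shapley value | $\epsilon\sqrt n$ |
| Best possible with Blackstone consistency | $\epsilon n$ |

## C Proofs of the Results from Section 3

We first record how normalization affects distances. Let $\|v-v'\|\le\epsilon$ and $\Delta=v(N)\ge\Delta'=v'(N)>0$. Then, for all probability vectors $p,p'$,
$$\Big\|\frac v\Delta-\frac{v'}{\Delta'}\Big\|\le\frac\epsilon\Delta+\frac{\Delta-\Delta'}{\Delta}\le\frac{2\epsilon}\Delta,\qquad\|\Delta p-\Delta'p'\|_1\le\epsilon+\Delta\|p-p'\|_1.\tag{1}$$

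We also use Danskin's theorem [18]: if $h(x,\xi)$ and $\nabla_\xi h$ are continuous, $x$ ranges over a compact set, and the minimizer $x(\xi)$ is unique, then $\min_xh(x,\xi)$ is $C^1$ with gradient $\nabla_\xi h(x(\xi),\xi)$.

**Lemma 1.** *If $H$ is $C^1$ on $[0,1]^n$ and $|H|\le\eta$, then $\|\mathbb E\nabla H(\xi)\|_1\le7\eta\sqrt n$.*

*Proof.* The variables $\rho'(\xi_i)/\rho(\xi_i)$ are independent, with mean $0$ and variance $\int_0^1120(1-2t)^2dt=40$. Since $\rho(0)=\rho(1)=0$, integration by parts and Cauchy–Schwarz give, for all $\sigma\in\{\pm1\}^n$,
$$\sum_i\sigma_i\,\mathbb E\,\partial_iH=-\mathbb E\Big[H\sum_i\sigma_i\frac{\rho'(\xi_i)}{\rho(\xi_i)}\Big]\le\eta\sqrt{40n}.\qquad\square$$

### C.1 Proof of Theorem 1

*Properties.* Efficiency holds because $\bar p$ is a probability vector. If $i$ is innocent, setting $y_i=0$ preserves feasibility, since the constraint for $S\setminus\{i\}$ implies the one for $S$. So the optimum has $y_i=0$, which gives invariance. If $i$ and $j$ are symmetric, then exchanging $\xi_i$ and $\xi_j$ exchanges $p_i$ and $p_j$. This gives symmetry.

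*Comparing two optima.* Fix $\xi$ and $r,r'\in\mathcal G$ with $\|r-r'\|\le\delta$. Let $\langle x,z\rangle=\sum_in^{\xi_i}x_iz_i$, with norm $|\cdot|$. Let $y,y'$ solve (P1) for $r,r'$, and assume without loss of generality that $|y|\le|y'|$. The constraint for $N$ gives
$$|y|\ge(n^2-1)/\sqrt n\ge n\ge|\mathbf 1|.$$
Put $t=n^{2\delta}$ and $z=ty+(t-1)\mathbf 1$. For $S\neq\emptyset$,
$$z(S)\ge t\big(n^{2r(S)}-1\big)+t-1\ge n^{2r'(S)}-1.$$
So $z$ is feasible for $r'$, and $|z-y|\le2(t-1)|y|$.

Since $y'$ is the point of least norm in a convex set containing $z$, we have $\langle z,y'\rangle\ge|y'|^2$. Hence
$$\langle y,y'\rangle\ge|y'|^2-2(t-1)|y||y'|\ge\big(1-2(t-1)\big)|y||y'|.$$
Let $e_i=\sqrt{p_i(r,\xi)}$ and $e'_i=\sqrt{p_i(r',\xi)}$. These are Euclidean unit vectors with inner product $\langle y,y'\rangle/(|y||y'|)$. Therefore
$$\|e-e'\|_2^2\le\min\{2,\,4(t-1)\}\le16\,\delta\log n,$$
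where we used $\exp(s)-1\le2s$ for $s\in[0,1]$.

We have $\|p(r,\xi)-p(r',\xi)\|_1\le\|e-e'\|_2\|e+e'\|_2\le2\|e-e'\|_2$. Also, $e$ vanishes on $Z(r)$ and $e'$ vanishes on $Z(r')$. Averaging over $\xi$ gives, for either ordering of $r$ and $r'$,
$$\|\bar p(r)-\bar p(r')\|_1\le8\sqrt{\delta\log n},\qquad\bar p(r')(Z(r))\le16\,\delta\log n.\tag{2}$$

*The Lipschitz bound.* Let $F_r(\xi)$ be the base-$n$ logarithm of the optimal value of (P1). Above we found $|y|\le|y'|\le|z|\le(2t-1)|y|\le t^2|y|$. So $|F_r-F_{r'}|\le8\delta$. In (P1) we may restrict $y$ to $[0,n^2]^n$, and Danskin's theorem gives $\nabla F_r=p(r,\xi)$. By Lemma 1,
$$\|\bar p(r)-\bar p(r')\|_1\le56\,\delta\sqrt n.\tag{3}$$

Combining (2) and (3) with (1), for $\delta=2\epsilon/\Delta$, proves both inequalities. If one of the two games is zero, the other has total inefficiency at most $\epsilon$, and both inequalities are immediate. $\square$

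### C.2 Proof of Proposition 1

Let $\phi(0)=0$ and $\phi'(t)=\log(1+nt)/(2\log(1+n))$, so that $0\le\phi'\le1/2$ on $[0,1]$. For $r\in\mathcal G$, let $x(r,\xi)$ minimize
$$G_r(x)=2\max_S\big(x(S)-r(S)\big)-x(N)+\sum_i\phi(x_i)+\tfrac14\sum_i\xi_ix_i$$
over $x\ge0$ with $x(N)\le1$. On this set, Cauchy–Schwarz gives $\sum_ih_i^2/(x_i+1/n)\ge\|h\|_1^2/2$ for all $h$. Hence $G_r$ is strongly convex in the $L_1$ norm with parameter $1/(4\log(1+n))$, and the minimizer is unique.

Put $\bar x(r)=\mathbb E\,x(r,\xi)$. With $r=v_\pi/\Delta$, the method assigns
$$\Delta\Big[\bar x(r)+\big(1-\bar x(r)(N)\big)\,\bar p(r)\Big],$$
and it assigns $0$ if $\Delta=0$. It is efficient and symmetric, as before.

*Additive games.* If $r$ is additive, the maximum equals $\sum_i(x_i-r(\{i\}))_+$. Then $G_r$ is separable, with negative slope for $x_i<r(\{i\})$ and positive slope for $x_i>r(\{i\})$. So $x_i=r(\{i\})$.

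*Robustness.* Let $\|r-r'\|\le\delta$, with minimizers $x,x'$. Since $|G_r-G_{r'}|\le2\delta$, strong convexity gives $\|x-x'\|_1\le4\sqrt{\delta\log(1+n)}$. The minimum value has gradient $x/4$ in $\xi$, so Lemma 1 gives $\|\bar x(r)-\bar x(r')\|_1\le56\,\delta\sqrt n$. The bracketed vector changes by at most $2\|\bar x(r)-\bar x(r')\|_1+\|\bar p(r)-\bar p(r')\|_1$.

*Innocent agents.* Zeroing the coordinates of $x'$ in $Z(r)$ lowers the maximum in $G_r$ by exactly $x'(Z(r))$. It therefore lowers $G_r$ by at least $x'(Z(r))$. It cannot lower $G_{r'}$, so $x'(Z(r))\le4\delta$. Taking $\delta=0$ gives invariance. The claimed bounds now follow from (1)–(3). $\square$

## D Realizing Games in One MMDP

A method may depend on $M$ and $\pi$ in ways not captured by $v_\pi$. We therefore need to realize a whole family of games by varying only the policy.

**Lemma 2.** *Let $\mathcal V\subset\mathcal G$ be finite. There are an MMDP $M$ and policies $\pi^v$, $v\in\mathcal V$, such that $v_{\pi^v}=v$. For every nonempty $\mathcal U\subseteq\mathcal V$ of diameter at most $\epsilon$, there is an $\epsilon$-admissible $(M,\mathcal P)$ such that $\mathcal P$ contains $\{\pi^v:v\in\mathcal U\}$ and all its policies have $\Delta=1$.*

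*Proof.* There is an initial state, one state for each $u\in\mathcal V$, and an absorbing terminal state with reward $0$. An action of an agent is either to pass or to name a game in $\mathcal V$.

- In the initial state, let $A$ be the set of agents who do not pass. If $A=\emptyset$, the reward is $0$ and the process terminates. Otherwise let $u$ be the game named by the lowest-indexed member of $A$. The reward is $u(A)$ and the next state is $u$.
- In state $u$, the reward is $-\gamma^{-1}\max\|u-u'\|$, where the maximum is over the games $u'$ named in this state. It is $0$ if all agents pass. The process then terminates.

Consider a policy in which everyone passes in the initial and terminal states, and everyone names the same game $f(u)$ in state $u$. Its return is $0$, and the optimal return is $1$. A coalition $S\ne\emptyset,N$ cannot stop the remaining agents from naming $f(u)$. By monotonicity of $u$, its marginal inefficiency is
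$$\max\Big\{0,\ \max_{u\in\mathcal V}\big(u(S)-\|u-f(u)\|\big)\Big\}.\tag{4}$$

Let $\pi^v$ correspond to $f\equiv v$. Then (4) equals $v(S)$, attained at $u=v$. Let $\mathcal P$ consist of the policies given by all maps $f:\mathcal V\to\mathcal U$. This is a state-wise uncertainty set, and (4) varies over it by at most the diameter of $\mathcal U$. $\square$

**Corollary 1.** *Let $\Psi$ be a method and let $\mathcal V_0\subset\mathcal G$ be finite. There are vectors $\beta(v)$, $v\in\mathcal V_0$, each the output of $\Psi$ on an instance with game $v$, such that*
$$\|\beta(v)-\beta(v')\|_1\le2\,\mathrm{Err}_\epsilon(\Psi)\,\big\lceil\|v-v'\|/\epsilon\big\rceil.$$

*Proof.* Divide each segment between distinct $v,v'\in\mathcal V_0$ into $\lceil\|v-v'\|/\epsilon\rceil$ equal pieces. Apply Lemma 2 to $\mathcal V_0$ together with all division points. The policies of two consecutive points lie in a common $\epsilon$-admissible set. For any estimator, their blame assignments are therefore within $2\,\mathrm{Err}_\epsilon(\Psi,\widehat\Psi)$ of each other. Sum along the segment and take the infimum over $\widehat\Psi$. $\square$

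## E Proof of Theorem 2: Upper Bound

Throughout this appendix,
$$k=\lceil2\log(2+34n\epsilon)\rceil,\qquad\lambda^*=2(k+3)\epsilon.$$
Two distinct games are *close* if their distance is at most $\epsilon$.

### E.1 Background

The following estimate is standard [11, 12]. We include its proof.

**Lemma 3.** *Let $Q$ be a finite transition matrix, reversible with respect to $\mu$, and let $(X_t)$ be the stationary continuous-time chain with generator $Q-I$. Suppose $|\varphi(x)-\varphi(y)|\le\epsilon$ whenever $Q(x,y)>0$. Then for $0<\theta\le1$,*
$$\mathbb E\exp\Big(\frac\theta\epsilon\big(\varphi(X_0)-\varphi(X_t)\big)\Big)\le e^{\theta^2t}.$$

*Proof.* Let $Q_\theta(x,y)=Q(x,y)e^{\theta(\varphi(x)-\varphi(y))/\epsilon}$ and $h_t=e^{t(Q_\theta-I)}\mathbf 1$. The expectation equals $\langle\mathbf 1,h_t\rangle_\mu$, which is at most $\|h_t\|_\mu$. By reversibility, for any $h$,
$$\langle h,Q_\theta h\rangle_\mu=\sum_{x,y}\mu(x)Q(x,y)h(x)h(y)\cosh\frac{\theta(\varphi(x)-\varphi(y))}\epsilon\le(1+\theta^2)\|h\|_\mu^2.$$
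Hence $\frac d{dt}\|h_t\|_\mu^2\le2\theta^2\|h_t\|_\mu^2$. Since $\|h_0\|_\mu=1$, the claim follows. $\square$

### E.2 Some Agent Stays Non-Innocent

**Lemma 4.** *Let $X\subset\mathcal G$ be finite and nonempty. Let $w\ge0$ be weights on the unordered close pairs of $X$, with all degrees $d(v)=\sum_uw(u,v)$ positive. Then there are an agent $i$ and a nonzero $f:X\to\mathbb R_{\ge0}$, vanishing on all games in which $i$ is innocent, such that*
$$\sum_{\{u,v\}}w(u,v)\big(f(u)-f(v)\big)^2\le\lambda^*\sum_vd(v)f(v)^2.$$

*Proof.* Let $\lambda$ be the minimum ratio of the two sums, over all $i$ and all nonzero real $f$ that vanish where $i$ is innocent. Such pairs exist because every normalized game has a non-innocent agent. Replacing $f$ by $|f|$ does not increase the ratio. So it suffices to show $\lambda\le\lambda^*$, and we may assume $\lambda>0$.

Let $P(u,v)=w(u,v)/d(u)$. This matrix is reversible with respect to the distribution $\mu\propto d$. Let $(v_t)$ be the stationary chain that jumps according to $P$ at rate $1$. Let $B_t$ be the set of agents who are non-innocent in $v_s$ for all $s\in[0,t]$.

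*Step 1: few agents survive.* Let $U$ be the set of games in $X$ in which $i$ is non-innocent, and let $P_U$ be the restriction of $P$ to $U$. The operator $I-P_U$ is self-adjoint with all eigenvalues at least $\lambda$. Thus
$$\Pr[i\in B_t]=\langle\mathbf 1_U,e^{-t(I-P_U)}\mathbf 1_U\rangle_\mu\le e^{-\lambda t}.$$
Put $t_j=j/\lambda$ and $g_j=\mathbb E\,v_{t_j}(B_{t_j})$. Then $\mathbb E|B_{t_j}|\le ne^{-j}$, so $g_j\to0$.

Removing innocent agents does not change the value of a coalition. Hence $g_0=1$, and each jump changes $v_t(B_t)$ by at most $\epsilon$. It follows that
$$g_0-g_k\le\epsilon k/\lambda.\tag{5}$$

*Step 2: a small set of survivors loses value slowly.* Fix $j\ge k$ and let $q=e^{-j}$. We define an auxiliary random coalition $S_t$ for $t\in[t_j,t_{j+1}]$. At time $t_j$ it contains each agent with probability $q$, independently of each other and of the chain. At each jump from $u$ to $v$, the membership of every agent in $Z(u)\cup Z(v)$ is resampled in the same way.

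The set $Z(u)\cup Z(v)$ is symmetric in $u$ and $v$. Therefore $(v_t,S_t)$ is a stationary chain, reversible with respect to $\mu\otimes\mathrm{Bernoulli}(q)^n$.

The function $\varphi(v,S)=v(S)$ changes by at most $\epsilon$ per jump. To see this, first update the agents in $Z(u)$, then replace $u$ by $v$, and then update the remaining agents in $Z(v)$. Only the middle operation changes $\varphi$. So Lemma 3 applies.

Condition on the whole trajectory $(v_t)$, and consider the event
$$S_{t_j}=B_{t_j}\quad\text{and}\quad S_{t_{j+1}}=B_{t_{j+1}}.$$
The first equality has probability at least $q^{|B_{t_j}|}(1-q)^n$. Suppose it holds. Agents in $B_{t_{j+1}}$ are never resampled, so they remain in the coalition. Every other agent either starts outside the coalition or is resampled at least once. Each of them therefore ends outside with probability at least $1-q$, independently. So the event has conditional probability at least
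$$q^{|B_{t_j}|}(1-q)^{2n}\ge\exp\big(-j|B_{t_j}|-4ne^{-j}\big).$$

Restrict the expectation in Lemma 3 to this event and apply Jensen's inequality. For $0<\theta\le1$ we obtain
$$\frac\theta\epsilon(g_j-g_{j+1})-n(j+4)e^{-j}\le\frac{\theta^2}\lambda.$$
Write $j=k+l$ and choose $\theta=e^{-l/2}$. Then
$$g_j-g_{j+1}\le\Big(\frac\epsilon\lambda+n\epsilon\,e^{-k}(k+l+4)\Big)e^{-l/2}.\tag{6}$$

*Step 3: summing.* We have $\sum_{l\ge0}e^{-l/2}<2.6$ and $\sum_{l\ge0}le^{-l/2}<4$. Adding (5) and all instances of (6) gives
$$1\le\frac{(k+3)\epsilon}\lambda+17\,n\epsilon\,ke^{-k}.$$
Since $ke^{-k}\le e^{-k/2}\le1/(34n\epsilon)$, the last term is at most $1/2$. Hence $\lambda\le2(k+3)\epsilon$. $\square$

### E.3 From Lemma 4 to a Method

Put $\eta=\sqrt{2\lambda^*}$.

**Lemma 5.** *There is a map $p$ from $\mathcal G$ to probability vectors on $N$ such that $p(v)$ vanishes on $Z(v)$, $p$ commutes with permutations of the agents, and $\|p(u)-p(v)\|_1\le4\eta$ for all close $u,v$.*

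*Proof.* *A set with small boundary.* In the setting of Lemma 4, Cauchy–Schwarz gives
$$\sum_{\{u,v\}}w(u,v)\,|f(u)^2-f(v)^2|\le\Big(\lambda^*\sum_vd(v)f(v)^2\Big)^{1/2}\Big(2\sum_vd(v)f(v)^2\Big)^{1/2}=\eta\sum_vd(v)f(v)^2.$$
Write both sides as integrals over the level sets $\{f^2>s\}$. It follows that some nonempty level set $W$ satisfies $w(W,X\setminus W)\le\eta\sum_{v\in W}d(v)$. Agent $i$ is non-innocent in every game of $W$.

*A good labeling.* Let $X_0\subset\mathcal G$ be finite. A *labeling* assigns to each game of $X_0$ an agent who is non-innocent in it. Let $w$ be any probability distribution on the close pairs of $X_0$. We build a labeling by repeating the following steps until no game remains.

1. Give an arbitrary admissible label to each game that has degree zero among the remaining games, and remove it.
2. Apply the previous paragraph to the remaining games, with the induced weights. Label $W$ with $i$ and remove it.

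In each round, the weight between $W$ and the remaining games is at most $2\eta$ times the weight of the pairs removed in that round. So the pairs with different labels have total weight at most $2\eta$.

*Duality.* By the minimax theorem, there is a random labeling of $X_0$ under which each close pair receives different labels with probability at most $2\eta$. (If there are no close pairs, any labeling works.) Let $p(v)$ be the distribution of the label of $v$. It vanishes on $Z(v)$, and $\|p(u)-p(v)\|_1\le4\eta$ for close pairs in $X_0$.

These conditions are closed in the compact product of simplices indexed by $\mathcal G$, and we have shown that any finitely many of them can be met. So they can all be met at once. Averaging over permutations of the agents preserves them and makes $p$ commute with permutations. $\square$

Define $\Psi(M,\pi)=\Delta\,p(v_\pi/\Delta)$, with $\Psi=0$ if $\Delta=0$. This method is efficient, symmetric and invariant.

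Take two policies in an $\epsilon$-admissible set, with total inefficiencies $1\ge\Delta\ge\Delta'$. If $\Delta'=0$, their blame assignments differ by at most $\epsilon$. Otherwise, by (1), the segment between their normalized games splits into $\lceil2/\Delta\rceil\le3/\Delta$ pieces of length at most $\epsilon$. Hence every plug-in estimator has error at most
$$\epsilon+12\eta=O\big(\sqrt{\epsilon\log(2+n\epsilon)}\big).$$
The error is also at most $2$. This is the claimed rate when $n\epsilon\ge1$.

When $n\epsilon<1$, the claimed rate is $\Theta(\epsilon\sqrt n)$, and Theorem 1 provides it. In both cases, multiplying the method by $\alpha$ completes the proof. $\square$

## F Proof of Theorem 2: Lower Bound

A *walk* is a sequence of points of $\{\pm1\}^m$ in which consecutive points differ in at most one coordinate. Inner products in this appendix are Euclidean.

### F.1 Halfspaces That No Short Walk Can All Leave

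**Lemma 6.** *There is an absolute power of two $K$ with the following property. Let $D\le T$ be powers of two, $m=KT$, $n\ge2^{8D}m$ and $\theta=\sqrt{mD}/4$. Then there are $a_1,\dots,a_n\in\{\pm1\}^m$ such that for every walk $x_0,\dots,x_T$, some $i$ satisfies $\langle a_i,x_t\rangle>\theta$ for all $t$.*

*Proof.* We may assume $n=2^{8D}m$, since additional vectors do no harm. Choose the $a_i$ independently and uniformly.

*Many indices start far inside their halfspace.* Fix $x$ and split the coordinates into $D$ equal blocks. By the Paley–Zygmund inequality and symmetry, each block contributes at least $\frac12\sqrt{m/D}$ to $\langle a_i,x\rangle$ with probability at least $3/32>1/11$. So $\Pr[\langle a_i,x\rangle\ge2\theta]\ge11^{-D}$.

The expected number of such $i$ is at least $23m$. By a Chernoff bound, there are fewer than $m$ of them with probability at most $e^{-23m/8}$. Taking a union bound over $x$, with probability greater than $1/2$:

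(i) for every $x$, at least $m$ indices $i$ satisfy $\langle a_i,x\rangle\ge2\theta$.

*Few inner products move far.* For $l=0,\dots,\log_2T$, put
$$s_l=T2^{-l},\qquad\tau_l=\theta\,2^{-l/4}/7,\qquad m_l=m\,2^{-l/4}/7.$$
Then $\sum_l\tau_l<\theta$ and $\sum_lm_l<m$.

The *$l$-skeleton* of a walk is the list of increments $z_b=x_{bs_l}-x_{(b-1)s_l}$ for $b=1,\dots,2^l$. Each $z_b$ lies in $\{0,\pm2\}^m$ and has at most $s_l$ nonzero entries. So there are at most $(2em/s_l)^{s_l2^l}=(2eK2^l)^T$ such skeletons.

Call $i$ *bad* for an $l$-skeleton if $|\langle a_i,z_b\rangle|>\tau_l$ for some $b$. By Hoeffding's inequality, this has probability at most
$$q_l=2^{l+1}\exp\big(-\tau_l^2/(8s_l)\big)=2^{l+1}\exp\big(-KD2^{l/2}/6272\big).$$
If $K$ is large enough, then for all $l$ and $D$,
$$\frac{e\,n\,q_l}{m_l}=7e\cdot2^{8D+5l/4+1}\exp\big(-KD2^{l/2}/6272\big)\le\exp\big(-KD2^{l/2}/7000\big).$$
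For a fixed skeleton, the probability of at least $m_l$ bad indices is therefore at most
$$(e\,n\,q_l/m_l)^{m_l}\le\exp\big(-K^2T2^{l/4}/49000\big).$$
For large $K$, this bound times $(2eK2^l)^T$ is at most $2^{-l-2}$, for all $l$ and $T$. So with probability at least $1/2$:

(ii) for every $l$, every $l$-skeleton has fewer than $m_l$ bad indices.

Fix vectors satisfying (i) and (ii), and consider any walk. Some $i$ has $\langle a_i,x_0\rangle\ge2\theta$ and is not bad at any level. By the binary expansion of $t$, the vector $x_t-x_0$ is a sum of at most one increment from each level. Hence $\langle a_i,x_t\rangle\ge2\theta-\sum_l\tau_l>\theta$. $\square$

### F.2 The Hard Games

Let $\Psi$ be invariant and $\alpha$-efficient, and write $E=\mathrm{Err}_\epsilon(\Psi)$. Take parameters and vectors as in Lemma 6, with $T\le1/\epsilon$.

Say that agent $i$ is *cleared* at $x$ if $\langle a_i,x\rangle\le\theta$. Let $\ell_x(S)$ be the least number of steps in a walk from $x$ along which each agent of $S$ is cleared at least once. It is finite because $i$ is cleared at $-a_i$. Define
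$$v_x(S)=\min\{1,\ \ell_x(S)/T\}.$$
These functions have three properties.

- Each $v_x$ is a game, and it is normalized by Lemma 6.
- Every agent cleared at $x$ is innocent in $v_x$.
- If $x^j$ is $x$ with coordinate $j$ flipped, then $\|v_x-v_{x^j}\|\le1/T$. This holds because a walk from either point can be prefixed by one step from the other.

Let $\beta(x)=\beta(v_x)$ be given by Corollary 1. Invariance and $\alpha$-efficiency imply $\sum_i\beta_i(x)\langle a_i,x\rangle\ge\alpha\theta$ for every $x$. Take $x$ uniformly at random and pair it with $x^j$. This gives
$$\alpha\theta\le\sum_{j=1}^m\mathbb E\Big[x_j\sum_ia_{ij}\beta_i(x)\Big]=\frac12\sum_{j=1}^m\mathbb E\Big[x_j\sum_ia_{ij}\big(\beta_i(x)-\beta_i(x^j)\big)\Big]\le mE\Big\lceil\frac1{T\epsilon}\Big\rceil.$$
Since $T\epsilon\le1$, the ceiling is at most $2/(T\epsilon)$. Therefore
$$E\ge\frac{\alpha\epsilon}8\sqrt{DT/K}.\tag{7}$$

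### F.3 Choice of Parameters

Note that $\sqrt{\epsilon\log(1+n\epsilon)}\le\epsilon\sqrt n$.

Suppose first that $n<256K$. Apply Corollary 1 to the games $\mathbf 1[1\in S]$ and $\mathbf 1[2\in S]$. Their blame assignments are at distance at least $2\alpha$. So $E\ge\alpha\epsilon/2\ge c\,\alpha\epsilon\sqrt n$.

Now let $n\ge256K$. Let $T$ be the largest power of two not exceeding $\min\{1/\epsilon,\,n/(256K)\}$. Let $D$ be the largest power of two not exceeding $\min\{T,\frac18\log_2(n/(KT))\}$. Both are at least $1$, and they satisfy the hypotheses of Lemma 6.

- If $n\epsilon\le256K$, then $T\ge n/(512K)$, and (7) gives $E\ge c\,\alpha\epsilon\sqrt n$.
- If $n\epsilon>256K$, then $T\ge1/(2\epsilon)$ and
$$D\ge\tfrac12\min\big\{T,\ \tfrac18\log_2(n\epsilon/K)\big\}\ge c\min\{1/\epsilon,\ \log(1+n\epsilon)\}.$$
Now (7) gives $E\ge c\,\alpha\min\{1,\sqrt{\epsilon\log(1+n\epsilon)}\}$.

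This completes the proof of Theorem 2. $\square$

## G Proofs of the Remaining Results from Section 4

In this appendix, $g=\lfloor n/2\rfloor$.

### G.1 Proof of Proposition 2

*Upper bound.* Write $\mathrm{Sh}$ for Shapley value as a linear map on set functions. Let $R_q$ contain each agent independently with probability $q$. Owen's formula [16] states that
$$\mathrm{Sh}_i(h)=\int_0^1\mathbb E\big[h(R_q\cup\{i\})-h(R_q\setminus\{i\})\big]\,dq=\int_0^1\frac{\mathbb E\big[h(R_q)(\mathbf 1[i\in R_q]-q)\big]}{q(1-q)}\,dq.$$
For $\|h\|\le\epsilon$ and signs $\sigma_i$, Cauchy–Schwarz gives
$$\sum_i\sigma_i\,\mathrm{Sh}_i(h)\le\epsilon\int_0^1\sqrt{\frac n{q(1-q)}}\,dq\le4\epsilon\sqrt n.$$
So every plug-in estimator has error at most $\min\{2,4\epsilon\sqrt n\}$.

*Lower bound.* Take disjoint sets $A,B$ of $g$ agents each, and let $s=\lceil2\sqrt g\rceil$. Define
$$v(S)=\frac{|S\cap B|}g,\qquad v'(S)=\frac1g\,\mathrm{median}\big\{|S\cap B|-s,\ |S\cap A|,\ |S\cap B|+s\big\}.$$
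Both are normalized games. We have $\|v-v'\|\le s/g\le3/\sqrt g$ and $A\subseteq Z(v)$.

Fix $i\in A$ and $q$, and let $Y=|R_q\cap(A\setminus\{i\})|-|R_q\cap B|$. If $|Y|\le s-1$, the marginal contribution of $i$ in $v'$ is $1/g$. We have $\mathbb EY^2\le(2g-1)/4+1\le2g$, so this event has probability at least $1/2$.

By Owen's formula, $\mathrm{Sh}(v')$ assigns at least $1/2$ to $A$. Thus $\|\mathrm{Sh}(v)-\mathrm{Sh}(v')\|_1\ge1$. Corollary 1 now gives
$$\mathrm{Err}_\epsilon(\Psi_{SV})\ge\frac1{2\lceil3/(\epsilon\sqrt g)\rceil}\ge c\min\{1,\epsilon\sqrt n\}.\qquad\square$$

### G.2 Proof of Theorem 3

*(a) Upper bound.* Take $\Psi=\alpha\Psi_{SV}$ and, as in [1], $\widehat\Psi_i=\inf_{\pi\in\mathcal P}\Psi_i(M,\pi)$. This estimator is Blackstone-consistent. Each marginal contribution varies by at most $2\epsilon$ over $\mathcal P$. So the error is at most $\alpha\min\{1,2n\epsilon\}$.

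*(a) Lower bound.* Let $L=\lceil2/(g\epsilon)\rceil$. For $z\in\{0,\dots,L\}^g$, let $u_z$ be the additive game in which agents $2j-1$ and $2j$ have weights $z_j/(Lg)$ and $(L-z_j)/(Lg)$. A leftover agent has weight $0$. Apply Lemma 2 to these games and write $\beta(z)=\Psi(M,\pi^{u_z})$.

The games of $z$ and its grid neighbors have diameter at most $2/(Lg)\le\epsilon$. Let $\mathcal P_z$ be the corresponding uncertainty set.

If agent $i$ has positive weight at $z$, let $z^{(i)}$ be the neighbor at which its weight is one step lower, and put $d_i(z)=(\beta_i(z)-\beta_i(z^{(i)}))_+$. Otherwise put $d_i(z)=0$. Blackstone consistency gives $\widehat\Psi_i(M,\mathcal P_z)\le\beta_i(z)-d_i(z)$. Hence $\mathrm{Err}_\epsilon(\Psi,\widehat\Psi)\ge\sum_id_i(z)$ for every $z$.

By invariance, $\beta_i$ vanishes where $i$ has weight zero. Telescoping shows that $\beta_i(z)$ is at most the sum of $d_i$ over the $L+1$ points of the grid line through $z$ along which $i$'s weight varies. For uniformly random $z$, this yields
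$$\alpha\le\mathbb E\sum_i\beta_i(z)\le(L+1)\,\mathbb E\sum_id_i(z)\le(L+1)\,\mathrm{Err}_\epsilon(\Psi,\widehat\Psi).$$
Since $L+1\le4/\min\{1,g\epsilon\}$, the lower bound follows.

If $\epsilon\ge2/g$, then $L=1$. Every agent is then innocent under some policy in $\mathcal P_z$, so $\widehat\Psi(M,\mathcal P_z)=0$.

*(b)* We use the standard random set system behind the integrality gap of set cover. Let $T=\lceil1/\epsilon\rceil$ and $D=\min\{T,\lfloor\log_2(n/(3T))\rfloor\}$. Since $n\epsilon\ge12$, we have $D\ge1$.

Give each agent an independent, uniformly random set of $D$ labels from $\{1,\dots,4T\}$. An agent avoids a fixed set of $T$ labels with probability at least $2^{-D}$. The probability that some set of $T$ labels meets every agent's set is therefore at most
$$2^{4T}e^{-n2^{-D}}\le2^{4T}e^{-3T}<1.$$
Fix an outcome in which there is no such set.

Let $\kappa(S)$ be the least number of labels needed to meet the sets of all agents in $S$. Then $\kappa(N)\ge T+1$. Let $Z_j$ be the set of agents holding label $j$, and define
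$$u_j(S)=\min\{1,\ \kappa(S\setminus Z_j)/T\}.$$
We have $\kappa(S)-1\le\kappa(S\setminus Z_j)\le\kappa(S)$. So the $u_j$ are normalized games of diameter at most $1/T\le\epsilon$, and $Z_j\subseteq Z(u_j)$. Lemma 2 places them in one $\epsilon$-admissible uncertainty set.

Finally, $\sum_j\widehat\beta(Z_j)=D\,\widehat\beta(N)$. So some $j$ satisfies
$$\widehat\beta(Z_j)\ge\frac{\alpha D}{4T}\ge c\,\alpha\min\{1,\epsilon\log(n\epsilon)\}.\qquad\square$$
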